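\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand*{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defn}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{algo}[prop]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\begin{document}
\title{An Exact Penalty Method with Second-Order Iterates Attains Sparsity Bounds of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quality of the points computed by the exact penalty method of Kanzow and Wei\ss\ for minimizing $f(x)+\rho\norm{x}_0$ over $x\ge0$. We require that each subproblem is solved with descent from the previous iterate and that the result satisfies a second-order necessary condition. Suppose that, on a suitable level set, $\norm{x}_1\le R$ and a weighted power mean of order $q>1/2$ of the diagonal of $\nabla^2f$ is at most $L$. For a small initial penalty parameter, the method then terminates finitely at an objective value of at most $f(x^0)+O(R\sqrt{\rho L})$. This order is optimal in the worst case, and for $q\le1/2$ no point with such a value need exist. Applied to explicit smooth objective functions, the method produces spectral sparsifiers of linear size and attains the Spencer-type bound for sparse approximation in the maximum norm. It also yields a strengthening of the Batson--Spielman--Srivastava theorem: every matrix $B$ has $O(\varepsilon^{-2})$ rescaled rows which preserve $\norm{Bv}$ up to $\varepsilon\norm{B}_F\norm{v}$ for all $v$.
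\end{abstract}

\section{Introduction}\label{Sec:Intro}

The subject of this paper is the sparse optimization problem
\begin{equation}
 \min_x\ f(x)+\rho\norm{x}_0 \st x\ge0, \tag{SPO}\label{SPO}
\end{equation}
where $\rho>0$, $\norm{x}_0$ counts the nonzero components of $x\in\RR^n$, and $f$ is twice continuously differentiable on an open set containing $\RR^n_+$. Convexity of $f$ is assumed only where stated.

Building on the complementarity formulations in \cite{Feng}, Kanzow and Wei\ss\ \cite{KW} propose to treat \eqref{SPO} through a sequence of smooth problems, with a penalty parameter that is multiplied by a factor $\beta>1$ in each iteration. Their theory, extended to free variables in \cite{KW2}, concerns exactness and convergence to stationary points. Stationarity, however, says nothing about sparsity: for convex $f$, a minimizer over any prescribed support is a local minimum of \eqref{SPO}. The real argument for the method is numerical. It returns very sparse points with good objective values, and the portfolio results in \cite{KW} improve as $\beta$ decreases. We ask what can be proved about the output.

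Three groups of earlier results are relevant: (a) guarantees for local solutions of nonconvex penalized problems, (b) general trade-offs between sparsity and accuracy, and (c) sparsification theorems for particular norms.

Results of type (a), such as \cite{Zhang,LohWainwright}, compare local solutions with a sparse ground truth. They rely on restricted eigenvalue or restricted strong convexity assumptions.

The prototype of (b) is Maurey's sampling argument \cite{Pisier}, with algorithmic versions in \cite{Clarkson,SSZ}. If a convex $f$ has a minimizer of $\ell_1$-norm at most $R$ and all second derivatives are bounded by $L$, then some point with $\kappa$ nonzero components is optimal up to $O(LR^2/\kappa)$. A variant for logarithmically homogeneous barriers is given in \cite{ZhaoFreund}.

Group (c) contains bounds which independent sampling misses by a logarithmic factor. Batson, Spielman, and Srivastava \cite{BSS} approximate a sum of positive semidefinite rank-one matrices of order $d$ within a factor $1\pm\varepsilon$ by $O(d/\varepsilon^2)$ reweighted terms. Summands of higher rank are treated in \cite{CHS}, and $d$ is replaced by the stable rank in \cite{CNW,FY}. Reis and Rothvoss \cite{RRcara} improve Maurey's bound in the maximum norm by means of discrepancy bounds in the spirit of Spencer \cite{Spencer}. Each of these results comes with a construction designed for the purpose.

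We show that the general-purpose method from \cite{KW} attains the bounds of (b) and (c), up to constant factors, if its subproblems are solved with descent and to second order. Our main result, Theorem~\ref{Thm:Main}, replaces the uniform bound on the second derivatives by
\begin{equation}\label{Eq:Moment}
 \norm{x}_1\le R,\qquad \sum_{i=1}^n x_i\,\big[\partial_{ii}f(x)\big]_+^{\,q}\le RL^q
\end{equation}
on a level set of $f$, for some $q>1/2$. If the initial penalty parameter is at most $\sqrt L$, the method terminates at a point $x^*$ with
\begin{equation}\label{Eq:IntroBound}
 f(x^*)+\rho\norm{x^*}_0\le f(x^0)+\frac{2q}{2q-1}\,\beta R\sqrt{2\rho L}.
\end{equation}
The error term is independent of $n$, of any condition number, and of the largest second derivative, and it is proportional to $\beta$. For $q\le1/2$, an estimate of this form fails even for global minima of \eqref{SPO}. So the method succeeds for exactly those exponents for which \eqref{Eq:Moment} guarantees that a good sparse point exists.

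The matrix results of group (c) come from the exponent $q=2/3$. For any $B\in\RR^{n\times d}$ and $\varepsilon\in(0,1]$, the method, applied to an explicit smooth convex $f$, finds a diagonal matrix $S$ with $O(\varepsilon^{-2})$ nonzero entries such that
\begin{equation}\label{Eq:IntroRows}
 \big|\norm{SBv}-\norm{Bv}\big|\le\varepsilon\norm{B}_F\norm{v}\qquad\forall v\in\RR^d.
\end{equation}
Up to constants, this contains the sparsification bounds of \cite{BSS,CNW}. To our knowledge, it is new even as an existence statement. It amounts to the inequalities
\[
 \pm\big(B^TS^2B-B^TB\big)\preceq O(1)\Big(\delta B^TB+\frac{\varepsilon^2\norm{B}_F^2}{\delta}I\Big)
\]
for all $\delta\in(0,1]$ at once, whereas \cite{CNW} yields one prescribed $\delta$, with $S$ depending on $\delta$.

Several ingredients are known. Eliminating the auxiliary variable of \cite{KW} gives the minimax concave penalty \cite{Zhang}, so the method is a form of graduated nonconvexity \cite{BZ}. That second-order conditions exclude small nonzero components is used, e.g., in \cite{CXY,SBA}. Our objective functions are modelled on the barriers of \cite{BSS} and their variational form in \cite{ALO}. Sparsification was linked to discrepancy in \cite{RRspars}, and the closest predecessors of our argument are the walks of Pesenti and Vladu \cite{PV} and of Lau, Wang, and Zhou \cite{LWZ}, which move in directions where such a potential has small curvature. Second variations also appear in the recent variational approach to sparsification in \cite{Friedland}. The walk in \cite{LWZ} thins out the support in rounds, so that the weights become larger. The penalty method proceeds in the opposite order. It first creates large weights, and later admits smaller ones only where the curvature is high.

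Section~\ref{Sec:Background} recalls the penalized problem. Section~\ref{Sec:Algorithm} states the method and shows how its subproblems can be handled. The main theorem and its sharpness are the content of Section~\ref{Sec:Bounds}. Section~\ref{Sec:Applications} contains the applications, and Section~\ref{Sec:Final} discusses limitations.

Regarding notation, $e$ is the all-ones vector, $[\cdot]_+$ the componentwise positive part, $\norm{\cdot}$ the Euclidean or spectral norm, and $\norm{\cdot}_F$ the Frobenius norm. We write $\partial_{ii}f$ for the diagonal entries of $\nabla^2f$, $M_{NN}$ for a principal submatrix of $M$, and $\preceq$ for the Loewner order. Scalar functions act on symmetric matrices through the eigenvalues.

\section{Mathematical Background}\label{Sec:Background}

We use the quadratic auxiliary function from \cite[Example 3.1(b)]{KW}. The penalized problem of that paper is then
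\begin{equation}
 \min_{x,y}\ P_\alpha(x,y):=f(x)+\tfrac12\big\Vert y-\sqrt{2\rho}\,e\big\Vert^2+\alpha x^Ty \st x\ge0,\ y\ge0. \tag{Pen($\alpha$)}\label{Pen}
\end{equation}
For fixed $x\ge0$, the function $P_\alpha(x,\cdot)$ is strongly convex, and its minimizer over $\RR^n_+$ is
\[
 y_\alpha(x):=\big[\sqrt{2\rho}\,e-\alpha x\big]_+ .
\]
Substitution gives
\begin{equation}\label{Eq:Phi}
 \Phi_\alpha(x):=P_\alpha(x,y_\alpha(x))=f(x)+\sum_{i=1}^n\varphi_\alpha(x_i),
\end{equation}
where $\varphi_\alpha(\xi)=\sqrt{2\rho}\,\alpha\xi-\frac12\alpha^2\xi^2$ for $\xi\le\sqrt{2\rho}/\alpha$ and $\varphi_\alpha(\xi)=\rho$ otherwise. The pair $(x,y_\alpha(x))$ violates complementarity exactly on the index set
\[
 N_\alpha(x):=\big\{i\,\big|\,0<x_i<\sqrt{2\rho}/\alpha\big\}.
\]

\begin{lem}\label{Lem:Basic}
Let $\alpha>0$. Then the following statements hold:
\begin{itemize}
\item[(a)] Every $x\ge0$ satisfies $f(x)+\rho\norm{x}_0\le\Phi_\alpha(x)+\rho\,|N_\alpha(x)|$.
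\item[(b)] Let $(x,y)$ be a KKT point of \eqref{Pen} satisfying the second-order necessary condition, e.g., a local minimum. Then $y=y_\alpha(x)$, and $\nabla^2f(x)_{NN}\succeq\alpha^2I$ for $N=N_\alpha(x)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) All terms $\varphi_\alpha(x_i)$ are nonnegative, and they equal $\rho$ if $x_i>0$ and $i\notin N_\alpha(x)$.\medskip

\noindent
(b) The KKT conditions with respect to $y$ give $y=y_\alpha(x)$. Let $v$ be supported on $N$. Since $x_i,y_i>0$ for $i\in N$, the direction $(v,-\alpha v)$ is critical. The second derivative of $P_\alpha$ in this direction is $v^T\nabla^2f(x)v-\alpha^2\norm{v}^2$, and it has to be nonnegative.
\end{proof}

\section{The Exact Penalty Algorithm}\label{Sec:Algorithm}

The following is \cite[Algorithm 6.1]{KW}, with the approximate KKT test for the subproblems replaced by the two properties that our analysis uses.

\begin{algo}\label{Alg} (Exact Penalty Method with Second-Order Iterates)
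\begin{enumerate}
\item Choose $x^0\ge0$, $\alpha_0>0$, $\beta>1$, and $\sigma\in(0,1]$. Set $y^0:=\sqrt{2\rho}\,e$ and $k:=0$.
\item Find $x^{k+1}\ge0$ such that, with $y^{k+1}:=y_{\alpha_k}(x^{k+1})$ and $N:=N_{\alpha_k}(x^{k+1})$,
\begin{align}
 P_{\alpha_k}(x^{k+1},y^{k+1})&\le P_{\alpha_k}(x^k,y^k), \tag{D}\label{D}\\
 \nabla^2f(x^{k+1})_{NN}&\succeq\sigma^2\alpha_k^2I. \tag{S}\label{S}
\end{align}
\item If $(x^{k+1})^Ty^{k+1}=0$, then STOP with $x^*:=x^{k+1}$. Otherwise put $\alpha_{k+1}:=\beta\alpha_k$, increase $k$ by one, and return to step 2.
\end{enumerate}
\end{algo}

\noindent
Condition \eqref{S} is void if $N=\emptyset$. By Lemma~\ref{Lem:Basic}(b), step 2 is realized with $\sigma=1$ by any descent method that starts from the previous iterate and returns a second-order KKT point. In that case, $x^*$ is S-stationary by \cite[Lemma 6.2]{KW}. In particular, step 2 can be carried out whenever $f$ is coercive on $\RR^n_+$.

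The parameter $\sigma$ allows for inexact solutions. The next result shows that step 2 does not hide a global optimization problem.

\begin{prop}\label{Prop:Steps}
Let $\sigma=1/2$ and $c\ge P_{\alpha_k}(x^k,y^k)$. Assume that, on $\Omega:=\{x\ge0\,|\,f(x)\le c\}$, we have $f\ge f_{\rm low}$ and $\nabla^2f$ is Lipschitz continuous with constant $\Gamma>0$. Then step 2 can be realized by at most
\[
 n+64\,\Gamma^2(c-f_{\rm low})/\alpha_k^6
\]
steps along eigenvectors of principal submatrices of $\nabla^2f$.
\end{prop}

\begin{proof}
Write $\alpha=\alpha_k$ and start from $x=x^k$, so that $\Phi_\alpha(x)\le P_\alpha(x^k,y^k)\le c$. If \eqref{S} fails at $x$, there is a unit eigenvector $v$ of the submatrix indexed by $N=N_\alpha(x)$, extended by zeros, with $v^T\nabla^2f(x)v<\alpha^2/4$. Choose its sign so that the derivative of $\Phi_\alpha$ along $v$ is nonpositive. Let $\bar t$ be the smaller of $\alpha^2/(4\Gamma)$ and the first $t>0$ at which a component of $x+tv$ with index in $N$ reaches $0$ or $\sqrt{2\rho}/\alpha$.

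As long as $t<\bar t$ and the segment stays in $\Omega$, the second derivative of $t\mapsto\Phi_\alpha(x+tv)$ is at most $\alpha^2/4+\Gamma t-\alpha^2\le-\alpha^2/2$. Therefore,
\[
 f(x+tv)<\Phi_\alpha(x+tv)\le\Phi_\alpha(x)-\alpha^2t^2/4\le c .
\]
The strict inequality shows that the segment cannot leave $\Omega$ before $\bar t$. We replace $x$ by $x+\bar tv$ and repeat. The set $N_\alpha(x)$ never grows. Each step either removes an index from it or decreases $\Phi_\alpha$ by at least $\alpha^6/(64\Gamma^2)$. Since $\Phi_\alpha\ge f_{\rm low}$ on $\Omega$, the claim follows.
\end{proof}

\noindent
Because $P_\alpha$ is affine in $\alpha$, the cost of raising the penalty parameter is easy to track.

\begin{lem}\label{Lem:Telescope}
In every iteration $k$ of Algorithm~\ref{Alg},
\[
 P_{\alpha_k}(x^k,y^k)\le f(x^0)+\alpha_0\sqrt{2\rho}\,\norm{x^0}_1+\sum_{j=0}^{k-1}(\alpha_{j+1}-\alpha_j)\,(x^{j+1})^Ty^{j+1}.
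\]
\end{lem}

\begin{proof}
For $k=0$, equality holds. The induction step follows from \eqref{D} and the identity $P_{\alpha_{j+1}}(x,y)=P_{\alpha_j}(x,y)+(\alpha_{j+1}-\alpha_j)x^Ty$.
\end{proof}

\section{Global Sparsity Bounds}\label{Sec:Bounds}

By \eqref{S}, complementarity can fail only in components where $f$ is strongly curved. We therefore need to control the mass that $x$ places on such components.

\begin{defn}\label{Def:Conditions}
Let $\Omega\subseteq\RR^n_+$ and $R,L,q>0$. We say that $f$ satisfies
\begin{itemize}
\item[(a)] the \emph{moment condition} on $\Omega$ with constants $(R,L,q)$ if \eqref{Eq:Moment} holds for all $x\in\Omega$;
\item[(b)] the \emph{tail condition} on $\Omega$ with constants $(R,L,q)$ if
\[
 \sum_{i\in N}\min\big\{x_i,\sqrt{2\rho/t}\big\}\le R\,\min\big\{1,(L/t)^q\big\}
\]
for all $x\in\Omega$, all $t>0$, and all index sets $N$ with $\nabla^2f(x)_{NN}\succeq tI$.
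\end{itemize}
\end{defn}

\noindent
By Markov's inequality, \eqref{Eq:Moment} gives
\begin{equation}\label{Eq:Markov}
 \sum_{i:\ \partial_{ii}f(x)\ge t}x_i\le R\,\min\big\{1,(L/t)^q\big\}\qquad\forall t>0.
\end{equation}
Hence the moment condition implies the tail condition with the same constants. We now come to the main result.

\begin{thm}\label{Thm:Main}
Let $q>1/2$ and $R,L>0$. Consider any run of Algorithm~\ref{Alg} with $\norm{x^0}_1\le R$ and $\alpha_0\le\sqrt L$, and put
\begin{equation}\label{Eq:Delta}
 \Delta:=\frac{2q}{2q-1}\cdot\frac\beta\sigma\cdot R\sqrt{2\rho L}.
\end{equation}
Assume that $\Omega:=\{x\ge0\,|\,f(x)\le f(x^0)+\Delta\}$ is bounded and that the moment condition, or merely the tail condition, holds on $\Omega$ with constants $(R,L,q)$. Then the algorithm stops after finitely many iterations, and
\[
 f(x^*)+\rho\norm{x^*}_0\le f(x^0)+\Delta .
\]
\end{thm}

\begin{proof}
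Define the nonincreasing function $\psi(a):=\min\{1,(L/a^2)^q\}$ for $a>0$. The proof has three steps.\medskip

\noindent
(a) We first bound a series. For $a\in[\alpha_j,\alpha_{j+1}]$, we have $a/\beta\le\alpha_j$ and thus $\psi(\sigma\alpha_j)\le\psi(\sigma a/\beta)$. For $a\le\alpha_0$, we have $\psi(\sigma a/\beta)=1$. With $\alpha_j=\beta^j\alpha_0$ for all $j\ge0$, it follows that
\begin{equation}\label{Eq:Series}
 \alpha_0+\sum_{j=0}^\infty(\alpha_{j+1}-\alpha_j)\psi(\sigma\alpha_j)
 \le\int_0^\infty\psi\Big(\frac{\sigma a}\beta\Big)\,da
 =\frac\beta\sigma\sqrt L\,\Big(1+\frac1{2q-1}\Big).
\end{equation}
The right-hand side equals $\Delta/(R\sqrt{2\rho})$.\medskip

\noindent
(b) We show by induction that, in every iteration $k$,
\begin{equation}\label{Eq:Invariant}
 f(x^{k+1})\le\Phi_{\alpha_k}(x^{k+1})\le P_{\alpha_k}(x^k,y^k)\le f(x^0)+\Delta .
\end{equation}
The first two inequalities follow from \eqref{Eq:Phi} and \eqref{D}. For the third, suppose that \eqref{Eq:Invariant} holds for all $j<k$, so that $x^{j+1}\in\Omega$. Put $t:=\sigma^2\alpha_j^2$ and $N:=N_{\alpha_j}(x^{j+1})$. For $i\in N$, we have $x_i^{j+1}<\sqrt{2\rho}/\alpha_j\le\sqrt{2\rho/t}$ and $y_i^{j+1}\le\sqrt{2\rho}$. Thus \eqref{S} and the tail condition yield
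\[
 (x^{j+1})^Ty^{j+1}\le\sqrt{2\rho}\sum_{i\in N}x_i^{j+1}\le\sqrt{2\rho}\,R\,\psi(\sigma\alpha_j).
\]
Inserting this into Lemma~\ref{Lem:Telescope} and using \eqref{Eq:Series} proves \eqref{Eq:Invariant}.\medskip

\noindent
(c) All iterates lie in the compact set $\Omega$, on which $\nabla^2f$ is bounded. Once $\sigma^2\alpha_k^2$ exceeds this bound, \eqref{S} forces $N_{\alpha_k}(x^{k+1})=\emptyset$, which is the stopping criterion. At termination, the assertion follows from \eqref{Eq:Invariant} and Lemma~\ref{Lem:Basic}(a).
\end{proof}

\begin{remark}
Suppose that $x^0$ minimizes $f$ over $\RR^n_+$. Put $c:=\frac{2q}{2q-1}\cdot\frac{\beta}{\sigma}$ and, for a desired sparsity $\kappa$, choose $\rho:=2c^2LR^2/\kappa^2$. Then $\Delta=\rho\kappa$, and the conclusion of Theorem~\ref{Thm:Main} gives
\[
 \norm{x^*}_0\le\kappa,\qquad f(x^*)-\min_{x\ge0}f(x)\le\frac{2c^2LR^2}\kappa .
\]
This is Maurey's bound, with a power mean of the second derivatives in place of their maximum.
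\end{remark}

\noindent
The first of two examples shows that the order of $\Delta$ cannot be improved, and that KKT points would not suffice in step 2.

\begin{example}\label{Ex:Order}
Let $f(x):=\frac12\norm{x}^2+\frac12(e^Tx-1)^2$, $n\ge1/\rho$, and $x^0:=e/n$, so that $f(x^0)\le\rho/2$. On $\{x\ge0\,|\,f(x)\le1/2\}$, the moment condition holds with $R=L=2$ and any $q$. For small $\rho$, Theorem~\ref{Thm:Main} therefore gives an objective value of order $\sqrt\rho$.

No point is better in order. If $e^Tx<1/2$, then $f(x)\ge1/8$. Otherwise, the Cauchy--Schwarz inequality gives
\[
 f(x)+\rho\norm{x}_0\ge\frac1{8\norm{x}_0}+\rho\norm{x}_0\ge\sqrt{\rho/2}.
\]

Now drop \eqref{S}, and let $(x^{k+1},y^{k+1})$ minimize $P_{\alpha_k}$ among pairs of nonnegative multiples of $e$. These pairs satisfy \eqref{D}, and by symmetry they are KKT points of the penalized problems. Such a run can stop only at $x^*=0$ or at a point of full support, hence with an objective value of at least $1/2$.
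\end{example}

\noindent
The second example shows that the restriction $q>1/2$ belongs to the problem and not to the method.

\begin{example}\label{Ex:Half}
Given $c>0$, choose $\delta\in(0,1)$ with $c(\ln(1/\delta)-1)\ge\rho$, and consider the convex function
\[
 f(x):=c\sum_{i=1}^n\big(x_i-\ln(x_i+\delta)\big)
\]
with minimizer $x^0:=(1-\delta)e$. Setting a component to zero raises $f$ by at least $\rho$. Therefore,
\[
 f(x)+\rho\norm{x}_0\ge f(x^0)+n\rho\qquad\forall x\ge0.
\]
Let $R$ be the maximum of $\norm{x}_1$ on the compact set $\{x\ge0\,|\,f(x)\le f(x^0)+n\rho\}$, and put $L:=cn^2/R^2$. Since $x_i\sqrt{\partial_{ii}f(x)}\le\sqrt c$, the moment condition holds on this set with $q=1/2$. By H\"older's inequality, it holds for every $q\in(0,1/2]$. However,
\[
 \frac{n\rho}{R\sqrt{\rho L}}=\sqrt{\rho/c}\to\infty\qquad\text{as }c\to0.
\]
So for $q\le1/2$, no constant in \eqref{Eq:IntroBound} makes that inequality true, whatever point $x^*$ is taken.
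\end{example}

\noindent
A few linear constraints can be added at a small price. Let
\[
 X:=\{x\ge0\,|\,Ex\in C\},\qquad E\in\RR^{m\times n},\quad C\subseteq\RR^m\text{ closed}.
\]
As in \cite{KW}, we keep $x\in X$ as a constraint of the subproblems. Condition \eqref{S} then becomes
\begin{equation}
 v^T\nabla^2f(x^{k+1})v\ge\alpha_k^2\norm{v}^2\quad\text{for all $v$ supported on $N$ with }Ev=0. \tag{S$'$}\label{Sprime}
\end{equation}
By the proof of Lemma~\ref{Lem:Basic}(b), this holds at every local minimum of the subproblem.

\begin{thm}\label{Thm:Linear}
Let $f$ be convex with $\partial_{ii}f\le\bar L$ on $X$ for all $i$, and let $q>1/2$. Run Algorithm~\ref{Alg} with all iterates in $X$, with $\alpha_0\le\sqrt L$, and with \eqref{Sprime} in place of \eqref{S}. Let $K$ be the first index with $\alpha_K^2>2\bar L$, let $\Delta$ be given by \eqref{Eq:Delta} with $\sigma=1/\sqrt2$, and put
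\[
 \Delta':=\Delta+\big(2+(\beta-1)K\big)m\rho .
\]
Assume that the moment condition holds on $\{x\in X\,|\,f(x)\le f(x^0)+\Delta'\}$ with constants $(R,L,q)$. Then $x^{K+1}$, or the output in case of earlier termination, satisfies $f(x)+\rho\norm{x}_0\le f(x^0)+\Delta'$.
\end{thm}

\begin{proof}
In iteration $j$, call $i\in N_{\alpha_j}(x^{j+1})$ exceptional if $\partial_{ii}f(x^{j+1})<\alpha_j^2/2$. Suppose that there are $\nu$ exceptional indices. The corresponding submatrix of the Hessian is positive semidefinite and has trace at most $\nu\alpha_j^2/2$. By \eqref{Sprime}, at least $\nu-m$ of its eigenvalues are at least $\alpha_j^2$. Hence $\nu\le2m$.

Every index satisfies $\alpha_jx_i^{j+1}y_i^{j+1}\le\rho/2$. So the exceptional indices contribute at most $(\beta-1)m\rho$ to the $j$-th summand in Lemma~\ref{Lem:Telescope}. The other indices are covered by \eqref{Eq:Markov} with $t=\alpha_j^2/2$. The induction in the proof of Theorem~\ref{Thm:Main} now gives
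\[
 \Phi_{\alpha_k}(x^{k+1})\le f(x^0)+\Delta+(\beta-1)km\rho\qquad(k\le K).
\]
In iteration $K$, every index in $N_{\alpha_K}(x^{K+1})$ is exceptional, so this set has at most $2m$ elements. Lemma~\ref{Lem:Basic}(a) completes the proof.
\end{proof}

\noindent
For instance, the portfolio model in \cite[Section 7.1]{KW} without upper bounds is covered by $m=2$, $R=1$, and $L=\bar L=2\max_iQ_{ii}$.

\section{Applications}\label{Sec:Applications}

We now apply Theorem~\ref{Thm:Main} to two problems in which a dense vector $w$ is to be replaced by a sparse one. Throughout, $\kappa\ge1$ and $w\in\RR^n_+$ is scaled so that $e^Tw=\kappa$. In both problems, Algorithm~\ref{Alg} is run with arbitrary $\beta>1$ and $\sigma\in(0,1]$, and with
\begin{equation}\label{Eq:Param}
 x^0:=w,\qquad \alpha_0\le\sqrt{L_0},\qquad \rho:=\frac{\sigma^2}{128\beta^2L_0},\qquad\text{where }L_0:=6\cdot10^4 .
\end{equation}
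We put $C_0:=256L_0$. No attempt is made to optimize constants.

\subsection{Preliminaries}

Let $U$ be a bounded, open, convex neighborhood of the origin in a Euclidean space, and let $\mathcal A$ be a linear map from $\RR^n$ into that space. Let $H\colon U\to[0,\infty)$ be convex and infinitely differentiable, with $H(0)=0$ and $H\to\infty$ at the boundary of $U$. Our objective function is
\begin{equation}\label{Eq:Objective}
 f(x):=e^Tx+\min_\tau G(x,\tau),\qquad
 G(x,\tau):=\kappa\Big(\tau+\frac1\tau\Big)+\tau H\Big(\frac{\mathcal A(x-w)}\tau\Big),
\end{equation}
where $\tau$ ranges over the positive numbers with $\mathcal A(x-w)/\tau\in U$. Put $\Omega_0:=\{x\ge0\,|\,f(x)\le4\kappa\}$.

\begin{lem}\label{Lem:Objective}
The following statements hold:
\begin{itemize}
\item[(a)] The minimum in \eqref{Eq:Objective} is attained at a unique $\tau=\tau(x)$. The function $f$ is convex and infinitely differentiable, with $f(w)=3\kappa$ and $f(x)\ge e^Tx+2\kappa$.
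\item[(b)] Let $x\in\Omega_0$, $\tau:=\tau(x)$, and $Z:=\mathcal A(x-w)/\tau$. Then $\norm{x}_1\le2\kappa$, $1/4\le\tau\le4$, and
\begin{align}
 \langle\nabla H(Z),Z\rangle-H(Z)&\le\kappa, \label{Eq:Pressure}\\
 v^T\nabla^2f(x)v&\le4\,\nabla^2H(Z)[\mathcal Av,\mathcal Av]\qquad\forall v\in\RR^n. \label{Eq:Hessian}
\end{align}
\item[(c)] If the tail condition holds on $\Omega_0$ with constants $(2\kappa,L_0,2/3)$, then Algorithm~\ref{Alg} with \eqref{Eq:Param} stops at some $x^*\in\Omega_0$ with $\norm{x^*}_0\le C_0(\beta/\sigma)^2\kappa$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For fixed $x$, the admissible $\tau$ form an open interval, and $G(x,\tau)\to\infty$ at both of its ends. The second term of $G$ is the perspective of a convex function. Hence $G$ is jointly convex, and $G_{\tau\tau}\ge2\kappa/\tau^3>0$. So the minimizer is unique, it is smooth in $x$ by the implicit function theorem, and $f$ is convex. The remaining claims follow from $H\ge0=H(0)$ and $\tau+1/\tau\ge2$.\medskip

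\noindent
(b) Part (a) gives $\norm{x}_1\le2\kappa$, and $\tau+1/\tau\le4$ gives the bounds on $\tau$. The equation $G_\tau=0$ reads $\langle\nabla H(Z),Z\rangle-H(Z)=\kappa(1-\tau^{-2})$, which proves \eqref{Eq:Pressure}. Finally,
\[
 \nabla^2f=G_{xx}-G_{x\tau}G_{x\tau}^T/G_{\tau\tau}\preceq G_{xx}=\tau^{-1}\mathcal A^*\nabla^2H(Z)\mathcal A .
\]

\noindent
(c) With the given constants, \eqref{Eq:Delta} yields $\Delta=4\cdot\frac\beta\sigma\cdot2\kappa\cdot\frac\sigma{8\beta}=\kappa$. So $\Omega_0$ is the level set in Theorem~\ref{Thm:Main}, and it is bounded by (b). That theorem gives $f(x^*)+\rho\norm{x^*}_0\le4\kappa$. Since $f(x^*)\ge2\kappa$, we obtain $\norm{x^*}_0\le2\kappa/\rho=C_0(\beta/\sigma)^2\kappa$.
\end{proof}

\noindent
In both applications, $H$ is built from the convex functions
\[
 h_r(z):=\frac{z^{2r}}{1-z^{2r}},\qquad |z|<1,\quad r=1,2,\dots
\]
With $\theta_r(z):=z^{2r}/(1-z^{2r})^2$, direct differentiation gives
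\begin{equation}\label{Eq:hr}
 zh_r'(z)-h_r(z)\ge(2r-1)\,\theta_r(z),\qquad h_r''(z)\le\frac{8r^2z^{2r-2}}{(1-z^{2r})^3}.
\end{equation}

\subsection{Sparse Sums of Positive Semidefinite Matrices}

Let $A_1,\dots,A_n\in\RR^{d\times d}$ be positive semidefinite with $\tr A_i=1$. Put
\[
 M(x):=\sum_{i=1}^nx_iA_i,\qquad A:=M(w),
\]
so that $\tr A=\kappa$. Every nonzero finite sum of positive semidefinite matrices can be scaled to this form.

We measure the error $M(x)-A$ on all dyadic scales. For $j=0,\dots,J:=\lfloor\log_4\kappa\rfloor$, let $T_j:=(2^{-j}A+2^jI)^{-1/2}$. Let $U$ be the set of tuples $Z=(Z_0,\dots,Z_J)$ of symmetric matrices with $\norm{Z_j}<1$, and define
\begin{equation}\label{Eq:MatrixData}
 \mathcal Ax:=\big(T_jM(x)T_j\big)_{j=0}^J,\qquad H(Z):=\sum_{j=0}^J4^j\tr h_2(Z_j).
\end{equation}
The function $H$ is convex because the trace of a convex function of a symmetric matrix is convex. We will use the scalar functions
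\[
 \eta(z):=\frac1{1-|z|},\qquad g(z):=z^2\eta(z)^2,\qquad \omega(z):=z^4\eta(z)^2,
\]
and note that $\eta=1+\sqrt g$.

\begin{lem}\label{Lem:Trace}
Let $Z$ be a symmetric matrix with $\norm{Z}<1$, and let $W\succeq0$. Then
\[
 \frac{d^2}{dt^2}\Big|_{t=0}\tr h_2(Z+tW)\le16\,\tr\big(g(Z)W\big)\,\tr\big(\eta(Z)W\big).
\]
\end{lem}

\begin{proof}
We may assume that $Z$ is diagonal with entries $z_a$. The second derivative of $\tr(Z+tW)^l$ at $t=0$ is $l\sum_{i+j=l-2}\sum_{a,b}z_a^iz_b^jW_{ab}^2$. Since $h_2(z)=z^4+z^8+\cdots$ and $W_{ab}^2\le W_{aa}W_{bb}$, the left-hand side is at most
\[
 \sum_{a,b}\sum_{i+j\ge2}(i+j+2)|z_a|^i|z_b|^j\,W_{aa}W_{bb}=2\sum_{a,b}c(z_a,z_b)\,W_{aa}W_{bb},
\]
where $c(z,\zeta):=\sum_{i+j\ge2}(i+1)|z|^i|\zeta|^j$ and $i,j\ge0$. We split this series into three parts. The terms with $i\ge2$ sum to at most $3g(z)\eta(\zeta)$. The terms with $i\le1$ and $j\ge2$ sum to at most $3\zeta^2\eta(\zeta)\le3g(\zeta)\eta(z)$. The term $i=j=1$ is $2|z\zeta|\le z^2+\zeta^2$. Altogether,
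\[
 c(z,\zeta)\le4\big(g(z)\eta(\zeta)+g(\zeta)\eta(z)\big),
\]
and the claim follows.
\end{proof}

\begin{thm}\label{Thm:Matrix}
Let $f$ be given by \eqref{Eq:Objective} and \eqref{Eq:MatrixData}. Then every run of Algorithm~\ref{Alg} with the parameters \eqref{Eq:Param} stops at a point $x^*$ with $\norm{x^*}_0\le C_0(\beta/\sigma)^2\kappa$ and
\[
 \Big|\sqrt{v^TM(x^*)v}-\sqrt{v^TAv}\,\Big|\le10\norm{v}\qquad\forall v\in\RR^d .
\]
\end{thm}

\begin{proof}
In steps (a)--(c), we verify the moment condition on $\Omega_0$ with constants $(2\kappa,L_0,2/3)$. Fix $x\in\Omega_0$, and let $\tau$ and $Z$ be as in Lemma~\ref{Lem:Objective}(b).\medskip

\noindent
(a) We begin with two sums over the scales. Since $1-z^4\le4(1-|z|)$, we have $\theta_2\ge\omega/16$. So \eqref{Eq:Pressure} and \eqref{Eq:hr} give
\begin{equation}\label{Eq:SumOmega}
 \sum_j4^j\tr\omega(Z_j)\le\tfrac{16}3\kappa\le6\kappa .
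\end{equation}
Next, put $D_j:=A(A+4^jI)^{-1}$, so that $0\preceq D_j\preceq I$ and $T_jAT_j=2^jD_j$. Every $\lambda\ge0$ satisfies
\[
 \sum_{j\ge0}\frac{4^j\lambda^2}{(\lambda+4^j)^2}\le\sum_{j:\,4^j\le\lambda}4^j+\sum_{j:\,4^j>\lambda}\frac{\lambda^2}{4^j}\le\frac83\lambda .
\]
Summing over the eigenvalues of $A$, we get
\begin{equation}\label{Eq:SumD}
 \sum_j4^j\tr D_j^2\le3\kappa .
\end{equation}

\noindent
(b) We bound the diagonal of the Hessian. The matrices $W_{ij}:=2^jT_jA_iT_j$ are positive semidefinite, and $\tr W_{ij}\le1$ because $T_j^2\preceq2^{-j}I$. Put
\[
 \gamma_{ij}:=\tr\big(g(Z_j)W_{ij}\big),\qquad \gamma_i:=\sum_j\gamma_{ij}.
\]
From $\eta=1+\sqrt g$ and the Cauchy--Schwarz inequality, $\tr(\eta(Z_j)W_{ij})\le1+\sqrt{\gamma_{ij}}$. The weight $4^j$ in $H$ is absorbed by the factor $2^j$ in $W_{ij}$. Hence \eqref{Eq:Hessian} and Lemma~\ref{Lem:Trace} yield
\[
 0\le\partial_{ii}f(x)\le64\sum_j\gamma_{ij}\big(1+\sqrt{\gamma_{ij}}\big)\le64\big(\gamma_i+\gamma_i^{3/2}\big),
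\]
and therefore
\begin{equation}\label{Eq:Diagonal}
 \big(\partial_{ii}f(x)\big)^{2/3}\le16\big(\gamma_i^{2/3}+\gamma_i\big)\le16(1+2\gamma_i).
\end{equation}

\noindent
(c) We average over $i$. Since $T_jM(x)T_j=2^jD_j+\tau Z_j$,
\begin{equation}\label{Eq:Split}
 \sum_ix_i\gamma_i=\sum_j4^j\tr\big(g(Z_j)D_j\big)+\tau\sum_j2^j\tr\big(g(Z_j)Z_j\big).
\end{equation}
Distinguishing $|z|\le1/2$ from $|z|>1/2$ shows that $g(z)\le4z^2+4\omega(z)$. Moreover, $2\tr(Z_j^2D_j)\le\tr Z_j^4+\tr D_j^2$ and $z^4\le\omega(z)$. Consequently,
\[
 \tr\big(g(Z_j)D_j\big)\le2\tr D_j^2+6\tr\omega(Z_j).
\]
By \eqref{Eq:SumOmega} and \eqref{Eq:SumD}, the first sum in \eqref{Eq:Split} is at most $42\kappa$.

For the second sum, distinguishing $|z|\ge2^{-j-1}$ from $|z|<2^{-j-1}$ shows that
\[
 g(z)|z|\le2^{j+1}\omega(z)+4^{-j}|z| .
\]
The triangle inequality for the trace norm gives
\[
 \tau\tr|Z_j|\le\tr(T_jM(x)T_j)+\tr(T_jAT_j)\le2^{-j}\cdot3\kappa .
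\]
So the second term in \eqref{Eq:Split} is at most $2\tau\cdot6\kappa+3\kappa\sum_j4^{-j}\le52\kappa$. Together with \eqref{Eq:Diagonal}, we obtain
\[
 \sum_ix_i\big(\partial_{ii}f(x)\big)^{2/3}\le16\,(2\kappa+2\cdot94\kappa)=2\kappa\cdot1520\le2\kappa L_0^{2/3}.
\]
This is the moment condition.\medskip

\noindent
(d) Lemma~\ref{Lem:Objective}(c) now gives termination, the bound on $\norm{x^*}_0$, and $x^*\in\Omega_0$. At $x^*$, we have $\tau\le4$ and $\norm{Z_j}<1$, which implies
\[
 \pm\big(M(x^*)-A\big)\preceq4\big(2^{-j}A+2^jI\big)\qquad(j=0,\dots,J).
\]
Let $v$ be a unit vector, $a:=v^TAv\le\kappa$, and $b:=v^TM(x^*)v$. If $a<1$, then $j=0$ gives $|\sqrt b-\sqrt a|\le\sqrt{|b-a|}\le\sqrt8$. Otherwise, choose $j\in\{0,\dots,J\}$ with $\xi:=2^{-j}\sqrt a\in[1,2)$. Then $|b-a|\le4\sqrt a\,(\xi+1/\xi)\le10\sqrt a$, and thus $|\sqrt b-\sqrt a|\le10$.
\end{proof}

\noindent
The fourth-order zero of $h_2$ at the origin is what keeps the number of scales out of the bound. It makes $\tr D_j^2$ appear in \eqref{Eq:SumD}, whereas the corresponding sum with $\tr D_j$ can be of order $\kappa\log\kappa$.

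\begin{cor}\label{Cor:Matrix}
Let $\varepsilon\in(0,1]$, and let $\beta$ and $\sigma$ be fixed. With the objective function and the parameters of Theorem~\ref{Thm:Matrix}, Algorithm~\ref{Alg} computes the following:
\begin{itemize}
\item[(a)] For any $B\in\RR^{n\times d}$, a diagonal matrix $S$ with $O(\varepsilon^{-2})$ nonzero entries satisfying \eqref{Eq:IntroRows}. In particular, corresponding singular values of $SB$ and $B$ differ by at most $\varepsilon\norm{B}_F$.
\item[(b)] For any positive semidefinite matrices $Q_1,\dots,Q_n$ whose sum $Q$ has rank $d$, weights $u\ge0$ with $\norm{u}_0=O(d/\varepsilon^2)$ and
\[
 (1-\varepsilon)^2Q\preceq\sum_{i=1}^nu_iQ_i\preceq(1+\varepsilon)^2Q .
\]
\end{itemize}
\end{cor}

\begin{proof}
Zero rows and zero summands may be discarded.\medskip

\noindent
(a) Let $b_i^T$ be the rows of $B$. Apply Theorem~\ref{Thm:Matrix} with $\kappa:=100/\varepsilon^2$, $A_i:=b_ib_i^T/\norm{b_i}^2$, and $w_i:=\kappa\norm{b_i}^2/\norm{B}_F^2$, and put $S_{ii}:=\sqrt{x_i^*/w_i}$. Then $A=\kappa B^TB/\norm{B}_F^2$ and $M(x^*)=\kappa B^TS^2B/\norm{B}_F^2$, which gives \eqref{Eq:IntroRows}. The statement on singular values follows from the Courant--Fischer theorem.\medskip

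\noindent
(b) After restriction to the range of $Q$ and a congruence, we may assume that $Q=I$. Take $\kappa:=100d/\varepsilon^2$, $A_i:=Q_i/\tr Q_i$, $w_i:=\kappa\tr Q_i/d$, and $u_i:=x_i^*/w_i$. Then $A=(10/\varepsilon)^2I$ and $M(x^*)=(10/\varepsilon)^2\sum_iu_iQ_i$, and Theorem~\ref{Thm:Matrix} gives the claim.
\end{proof}

\noindent
The existence of the weights in (b) is the theorem of \cite{BSS,CHS}, where the constants are much better. For the edge Laplacians of a graph, they form a spectral sparsifier of linear size. The order in (a) is optimal: if $B$ is the identity matrix of order $n<\varepsilon^{-2}$, then no row can be omitted.

\subsection{Sign-constrained Approximation in the Maximum Norm}

The second application is a counterpart, in the maximum norm, of the basis pursuit problem in \cite[Section 7.2]{KW}. It uses the whole matrix inequality in \eqref{S} rather than its diagonal.

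Let $A\in[-1,1]^{d\times n}$ have rows $a_1^T,\dots,a_d^T$, and let $1\le\kappa\le d$. The vector $b:=Aw/\kappa$ is an arbitrary convex combination of the columns of $A$. Put $r:=\lceil\log_2(2d/\kappa)\rceil$ and
\begin{equation}\label{Eq:MaxData}
 U:=(-1,1)^d,\qquad \mathcal Ax:=\frac{Ax}{\sqrt{r\kappa}},\qquad H(z):=\sum_{l=1}^dh_r(z_l).
\end{equation}

\begin{thm}\label{Thm:Max}
Let $f$ be given by \eqref{Eq:Objective} and \eqref{Eq:MaxData}. Then every run of Algorithm~\ref{Alg} with the parameters \eqref{Eq:Param} stops at a point $x^*$ with
\[
 \norm{x^*}_0\le C_0(\beta/\sigma)^2\kappa\qquad\text{and}\qquad
 \Big\Vert\frac{Ax^*}\kappa-b\Big\Vert_\infty\le4\sqrt{\frac{\lceil\log_2(2d/\kappa)\rceil}\kappa}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{Lem:Objective}(b), every $x\in\Omega_0$ satisfies $\norm{A(x-w)}_\infty\le4\sqrt{r\kappa}$. So it suffices to verify the tail condition required in Lemma~\ref{Lem:Objective}(c). Fix $x\in\Omega_0$, let $z:=\mathcal A(x-w)/\tau(x)$, and write $\vartheta_l:=\theta_r(z_l)$. By \eqref{Eq:Pressure} and \eqref{Eq:hr},
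\begin{equation}\label{Eq:SumTheta}
 \sum_l\vartheta_l\le\kappa/r .
\end{equation}
Using \eqref{Eq:hr}, the inequality $r2^{-r}\le1/2$, and $(1-z_l^{2r})^{-1}\le1+\sqrt{\vartheta_l}$, we find
\begin{equation}\label{Eq:Cases}
 h_r''(z_l)\le\begin{cases}38\,r\,2^{-r},&|z_l|\le1/2,\\ 32\,r^2\vartheta_l\big(1+\sqrt{\vartheta_l}\big),&|z_l|>1/2.\end{cases}
\end{equation}

Now let $\nabla^2f(x)_{NN}\succeq tI$ with $\nu:=|N|\ge1$. Call a row $l$ heavy if $\vartheta_l>2\kappa/\nu$, and light otherwise. By \eqref{Eq:SumTheta}, at most $\nu/2$ rows are heavy. Since $d\,2^{-r}\le\kappa$, the estimates \eqref{Eq:SumTheta} and \eqref{Eq:Cases} give
\[
 \sum_{l\text{ light}}h_r''(z_l)\le r\kappa\big(70+32\sqrt{2\kappa/\nu}\big).
\]
Let $V$ be the space of vectors that are supported on $N$ and orthogonal to all heavy rows. Then $\dim V\ge\nu/2$, and the projection of any row onto $V$ has squared norm at most $\nu$. Summing \eqref{Eq:Hessian} over an orthonormal basis of $V$ yields
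\[
 \frac{t\nu}2\le\frac{4\nu}{r\kappa}\sum_{l\text{ light}}h_r''(z_l),
 \qquad\text{hence}\qquad t\le560+256\sqrt{2\kappa/\nu}.
\]
If $t>L_0$, this implies $\nu\le2\kappa(512/t)^2\le2\kappa(L_0/t)^{2/3}$. As $\sqrt{2\rho/t}\le1$, the inequality in Definition~\ref{Def:Conditions}(b) follows. If $t\le L_0$, it follows from $\norm{x}_1\le2\kappa$.
\end{proof}

\noindent
The error has the same order as the bound obtained in \cite{RRcara} by a randomized partial coloring method. Maurey's argument gives $\log d$ in place of $\log(2d/\kappa)$.

\begin{remark}
In both applications, \eqref{Eq:Pressure} and \eqref{Eq:hr} show that $(1-z^{2r})^{-1}\le1+\sqrt\kappa$ for every eigenvalue or component $z$ of $Z$ whenever $x\in\Omega_0$. Moreover, $1/4\le\tau\le4$ and $G_{\tau\tau}\ge\kappa/32$. By implicit differentiation, the second and third derivatives of $f$ on the convex set $\Omega_0$ are therefore bounded by a polynomial in $n$, $d$, and $\kappa$.

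Take $\sigma=1/2$, $\alpha_0=1$, and a fixed $\beta$. Then the number of outer iterations is logarithmic in these quantities. By Proposition~\ref{Prop:Steps} with $c=4\kappa$, which is admissible by \eqref{Eq:Invariant}, polynomially many eigenvector steps suffice in total. This counts exact derivative evaluations and eigenvector computations; we do not analyze bit complexity.
\end{remark}

\section{Final Remarks}\label{Sec:Final}

With warm starts and a second-order test, the exact penalty method of \cite{KW} has a global guarantee whose order and range of exponents are both best possible. The outer iteration is what produces it. Each increase of the penalty parameter is paid for only by the mass on components of high curvature, and these payments are summable when $q>1/2$.

The bounds are optimal in the worst case. They do not say that the method finds the global minimum of a given instance. The applications use the smooth objective function \eqref{Eq:Objective} rather than a nonsmooth norm constraint, and their constants are far too large to guide a practical choice of $\rho$. Finally, Theorem~\ref{Thm:Linear} covers only constraints that depend on few linear forms. For general nonlinear constraints, the Hessian of the Lagrangian takes the place of $\nabla^2f$, and one would also have to control the growth of the multipliers. We leave this open.

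\begin{thebibliography}{99}

\bibitem{ALO} Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{Proc. STOC}, 2015.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem{BZ} A.~Blake and A.~Zisserman. \emph{Visual Reconstruction}. MIT Press, 1987.

\bibitem{CXY} X.~Chen, F.~Xu, and Y.~Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.}, 32, 2010.

\bibitem{Clarkson} K.~L. Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. \emph{ACM Trans. Algorithms}, 6, 2010.

\bibitem{CNW} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{Proc. ICALP}, 2016.

\bibitem{CHS} M.~K. de~Carli~Silva, N.~J.~A. Harvey, and C.~M. Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 12, 2016.

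\bibitem{Feng} M.~Feng, J.~E. Mitchell, J.-S. Pang, X.~Shen, and A.~W\"achter. Complementarity formulations of $\ell_0$-norm optimization problems. \emph{Pac. J. Optim.}, 14, 2018.

\bibitem{Friedland} O.~Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

\bibitem{FY} O.~Friedland and P.~Youssef. Approximating matrices and convex bodies. \emph{Int. Math. Res. Not.}, 2019.

\bibitem{KW} C.~Kanzow and F.~Wei\ss. An exact penalty approach for general $\ell_0$-sparse optimization problems. arXiv:2312.15706, 2023.

\bibitem{KW2} C.~Kanzow and F.~Wei\ss. A modified exact penalty approach for general constrained $\ell_0$-sparse optimization problems. arXiv:2509.03203, 2025.

\bibitem{LWZ} L.~C. Lau, R.~Wang, and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. In \emph{Proc. SOSA}, 2025.

\bibitem{LohWainwright} P.-L. Loh and M.~J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16, 2015.

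\bibitem{PV} L.~Pesenti and A.~Vladu. Discrepancy minimization via regularization. In \emph{Proc. SODA}, 2023.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{RRspars} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In \emph{Proc. SODA}, 2020.

\bibitem{RRcara} V.~Reis and T.~Rothvoss. Approximate Carath\'eodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

\bibitem{SSZ} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 20, 2010.

\bibitem{SBA} E.~Soubies, L.~Blanc-F\'eraud, and G.~Aubert. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. \emph{SIAM J. Imaging Sci.}, 8, 2015.

\bibitem{Spencer} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.

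\bibitem{Zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.}, 38, 2010.

\bibitem{ZhaoFreund} R.~Zhao and R.~M. Freund. Analysis of the Frank--Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. \emph{Math. Program.}, 199, 2023.

\end{thebibliography}

\end{document}
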